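# Wolfram's Conjecture on Generalized Fibonacci Polynomials, Small Pisot Numbers, and Harmonic Golden Sections of Prime Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that $x^m-x^{m-1}-\cdots-x-1$ has Galois group $S_m$ for every $m\ge2$. Wolfram conjectured this in 1998, and it was known for even $m$ and for prime $m$. Hence the geometric-type golden section of Hu, Luo and Xu can be expressed by radicals exactly when $m\le4$. The proof also covers $(x^n-2x^k+1)/(x-1)$ for all coprime $0<k<n$ with $n\ge3$, apart from two reducible cases.

We extend the method to the families $x^nA(x)+B(x)$ with $A$ monic. Under an explicit gcd condition, and in the absence of two kinds of symmetry, every non-cyclotomic irreducible factor has alternating or symmetric Galois group when $n$ is large. For each $\delta>0$, we deduce that all but finitely many Pisot numbers below $2-\delta$ have alternating or symmetric Galois group.

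For the harmonic-type golden section, we show that the Galois group contains $A_m$ for every prime $m\ge5$. For these $m$, the optimal competitive ratio of $m$-fold online leasing cannot be expressed by radicals. Composite dimensions remain open for the harmonic type.

**Keywords:** Higher-dimensional golden section, Generalized Fibonacci polynomial, Galois group, Pisot number, Fibonacci matrix, Multiple online leasing

## 1 Introduction

Hu, Luo and Xu [10] extend the golden section to $m$ segments in two ways. The geometric-type section has as its ratio $\lambda$ the positive root of

$$f_m(x)=x^m-x^{m-1}-\cdots-x-1. \tag{1}$$

The harmonic-type section has as its basis $\omega$ the positive root of

$$\frac1x+\frac1{x+1}+\cdots+\frac1{x+m-1}=1. \tag{2}$$

They give closed forms for $m=2,3$ and develop approximations for larger $m$. They suspect that (2) has no explicit solution for $m\ge5$, and they list the question as open. The existence of a formula in radicals is decided by the Galois group, and this paper studies that group for both equations.

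### 1.1 A Survey of the Generalized Fibonacci Polynomial

The polynomial $f_m$ is the characteristic polynomial of the $m$-generalized Fibonacci sequence. Miles [12] showed that all its roots other than $\lambda$ lie in the open unit disc. Thus $\lambda$ is a Pisot number and $f_m$ is irreducible.

Wolfram [20] computed the Galois group for small $m$ and conjectured that it is always $S_m$. Cipu and Luca [4] obtained partial results, and Martin [11] proved the conjecture for $m$ even or prime. To our knowledge, the case of odd composite $m$ has remained open.

### 1.2 Trinomials and Lacunary Polynomials

A classical argument shows that $x^n-x-1$ has group $S_n$ (Osada [14], Serre [17]). Each nontrivial inertia group is generated by a transposition, and by Minkowski's theorem the inertia groups generate the Galois group. Cohen, Movahhedi and Salinier [5] treat many other irreducible trinomials. Trinomials with small coefficients are also the subject of a recent preprint of Garmi [8], whose statements we have not compared in full with Theorem 2.1.

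The classical argument breaks down for $f_m$ with $m$ odd, because $(x-1)f_m$ is then a square modulo $2$. We do not try to describe inertia at $2$. Instead we show that its contribution to the discriminant is too small to support a subfield ramified only at $2$. The use of discriminant bounds to exclude such fields goes back to Tate [19].

Since $(x-1)f_m=x^m(x-2)+1$, equation (1) belongs to a family of the form $x^nA+B$. Schinzel's irreducibility theorem describes how such polynomials factor for large $n$ (see Filaseta, Ford and Konyagin [7]). Theorem 3.1 is a counterpart for Galois groups, under a gcd condition. Its proof also uses a height bound of Amoroso and David [3], together with their idea of applying it to conjugates.

### 1.3 Five-fold Online Leasing

It is proved in [10] that the optimal deterministic competitive ratio for leasing $m$ pairs of skis is $1+\omega/m$. For $m=5$, equation (2) becomes

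$$x^5+5x^4-5x^3-55x^2-76x-24=0.$$

Modulo $5$ the left side is the irreducible polynomial $x^5-x+1$. Modulo $3$ its irreducible factorization is $x(x+1)(x^3+x^2+2)$. The Galois group therefore contains a $5$-cycle and a $3$-cycle, and hence contains $A_5$. So the optimal ratio $1.678108\ldots$ has no expression by radicals. Section 5 extends this to every prime $m\ge5$.

### 1.4 Content and Organization

- **Section 2** proves Wolfram's conjecture in a two-parameter form.
- **Section 3** treats $x^nA+B$ under the gcd condition and applies the result to Pisot numbers below $2-\delta$.
- **Section 4** applies Section 2 to the minors of the Fibonacci matrix.
- **Section 5** treats the harmonic-type section and online leasing in prime dimension.
- **Section 6** summarizes the results and lists open problems.

## 2 Geometric-type Higher-dimensional Golden Section

The Galois group $G$ of an algebraic integer $\theta$ means the group of its minimal polynomial, acting on the conjugates of $\theta$. We write $K=\mathbb Q(\theta)$ and $d=[K:\mathbb Q]$, and we let $v$ be the valuation on $\overline{\mathbb Q}_2$ with $v(2)=1$.

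We use the following fact repeatedly. Let $\theta$ be a root of a monic $g\in\mathbb Z[x]$, and let $\mathfrak p$ be a prime of the Galois closure of $K$ lying above $p$. The inertia group of $\mathfrak p$ preserves residues modulo $\mathfrak p$. It therefore fixes every conjugate whose residue is a simple root of $g$ modulo $p$.

### 2.1 Subfields Ramified Only at 2

**Lemma 2.1** *Suppose that $K$ has a real embedding and that $v(\operatorname{disc}K)\le1.05\,d$. Then the subgroup $N\le G$ generated by the inertia groups above all odd primes is transitive.*

**Proof** First, every number field of degree $e\ge2$ with a real embedding has absolute discriminant greater than $2.1^e$. For $e=2$ the discriminant is at least $5$. For $e\ge3$, Minkowski's theorem gives the lower bound

$$\mu_e=\Big(\frac\pi4\Big)^e\frac{e^{2e}}{(e!)^2}.$$

Here $\mu_3>9.8>2.1^3$ and $\mu_{e+1}/\mu_e=\frac\pi4(1+1/e)^{2e}\ge\pi$, which proves the claim.

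The subgroup $N$ is normal. Let $G_\theta$ be the stabilizer of $\theta$, and let $K_0\subseteq K$ be the fixed field of $NG_\theta$. Its degree $e$ is the number of orbits of $N$. No odd prime ramifies in $K_0$, so $|\operatorname{disc}K_0|$ is a power of $2$. Since $(\operatorname{disc}K_0)^{d/e}$ divides $\operatorname{disc}K$, we obtain

$$|\operatorname{disc}K_0|\le2^{1.05e}<2.1^e.$$

The field $K_0$ has a real embedding, so $e=1$. ∎

### 2.2 The Galois Group

**Definition 2.1** For coprime integers $0<k<n$ with $n\ge3$, put

$$f_{n,k}(x)=\frac{x^n-2x^k+1}{x-1}=(x^{n-1}+\cdots+x^k)-(x^{k-1}+\cdots+1).$$

The positive root is the common ratio of $n$ segments in geometric progression, of which the first $k$ have the same total length as the rest. In particular $f_m=f_{m+1,m}$.

Schinzel [15] proved that $f_{n,k}$ is irreducible unless $(n,k)$ is $(7,2)$ or $(7,5)$. In those two cases it is a product of two cubics.

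**Theorem 2.1** *Let $0<k<n$ be coprime, with $n\ge3$ and $(n,k)\ne(7,2),(7,5)$. Then $f_{n,k}$ has Galois group $S_{n-1}$. In particular, $f_m$ has Galois group $S_m$ for every $m\ge2$.*

**Proof** Write $f=f_{n,k}$ and $T=x^n-2x^k+1$. The polynomial $f$ is irreducible of degree $d=n-1$. It has a real root because it is monic and $f(0)=-1$. We use the identity

$$xT'-nT=2(n-k)x^k-n. \tag{3}$$

*(i) Odd primes.* Let $a\in\overline{\mathbb F}_p$ be a multiple root of $T$ modulo an odd prime $p$. Then $a\ne0$, and (3) gives $2(n-k)a^k=n$. Since $n$ and $n-k$ are coprime, $p$ divides neither of them. Hence

$$a^k=\frac{n}{2(n-k)},\qquad a^n=2a^k-1=\frac{k}{n-k}.$$

These equations determine $a$, because $\gcd(n,k)=1$. They also show that $p\nmid k$. Thus $a$ is a simple root of the right side of (3), and its multiplicity in $T$ is exactly two.

Consequently every inertia group above $p$ is trivial or is generated by a transposition.

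*(ii) The prime $2$.* We claim that $v(f'(\theta))\le1$ for every root $\theta\in\overline{\mathbb Q}_2$ of $f$.

If $n$ is odd, then $T\equiv x^n+1$ is separable modulo $2$, and $f'(\theta)$ is a unit.

Let $n=2s$. Then $n-k$ is odd, $\theta$ is a unit, and (3) gives

$$\theta(\theta-1)f'(\theta)=2\big[(n-k)\theta^k-s\big]. \tag{4}$$

The claim follows whenever the bracket is a unit. This is always so when $s$ is even.

If $s$ is odd, then $T\equiv(x^s-1)^2$ modulo $2$, and $x^s-1$ is separable. The residue $\bar\theta$ satisfies $\bar\theta^s=1$, and there are two cases.

- If $\bar\theta\ne1$, then $\bar\theta^k\ne1$ because $\gcd(k,s)=1$. So the bracket in (4) is a unit.
- If $\bar\theta=1$, then $\bar\theta$ is a double root of $T$ and a simple root of $f$ modulo $2$. So $f'(\theta)$ is a unit.

This proves the claim. Summing over the roots gives

$$v(\operatorname{disc}K)\le v(\operatorname{disc}f)\le d.$$

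By Lemma 2.1 the group $N$ is transitive, and by (i) it is generated by transpositions. A transitive group generated by transpositions is the full symmetric group. ∎

**Corollary 2.1** *The ratio $\lambda$ is expressible by radicals if and only if $m\le4$. The same holds for each section point $\tau_i=\lambda^{-1}+\cdots+\lambda^{-i}$ with $1\le i<m$.*

**Proof** The group $S_m$ is solvable exactly when $m\le4$. It is primitive, so the only proper subfield of $\mathbb Q(\lambda)$ is $\mathbb Q$. Each $\tau_i$ is irrational because $\lambda$ has degree $m>i$. Hence $\mathbb Q(\tau_i)=\mathbb Q(\lambda)$. ∎

## 3 The Families $x^nA+B$ and Small Pisot Numbers

### 3.1 Ramification

**Definition 3.1** Let $A,B\in\mathbb Z[x]$ be coprime, with $A$ monic, $A(0)B(0)\ne0$ and $D=\deg A+\deg B\ge1$. For $n>\deg B$, put

$$g_n=x^nA+B,\qquad W_n=nAB+x(A'B-AB').$$

Let $w_n$ be the greatest common divisor of the coefficients of $W_n$. A root $\theta$ of $g_n$ is called **admissible** if it is not a root of unity and one of the following holds:

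- $w_n=1$;
- $w_n=2$ and $\theta$ is real.

The polynomial $g_n$ is monic and $\deg W_n\le D$. Direct expansion gives

$$W_n=(nA+xA')\,g_n-xA\,g_n'. \tag{5}$$

**Lemma 3.1** *Let $\theta$ be a root of $g_n$ of degree $d$.*

*(i) If $p\nmid w_n$, then every inertia element above $p$ moves at most $2D$ conjugates of $\theta$.*

*(ii) If $w_n=2$, then*

$$v(\operatorname{disc}K)\le d+D\sqrt d+D(D+1+\sqrt d)(1+\log_2d).$$

**Proof** (i) By (5), a root of $g_n$ modulo $p$ of multiplicity $\mu\ge2$ is a root of $W_n$ of multiplicity at least $\mu-1$. Since $W_n\not\equiv0$, summing over the multiple roots gives $\sum\mu\le2\sum(\mu-1)\le2D$.

(ii) Let $\theta_1,\ldots,\theta_d\in\overline{\mathbb Q}_2$ be the conjugates. Let $\delta_i$ be the value of $v$ on the different of $\mathbb Q_2(\theta_i)/\mathbb Q_2$. Then $v(\operatorname{disc}K)=\sum_i\delta_i$, and the standard bounds for the different [16, Ch. III] give

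$$\delta_i\le v(g_n'(\theta_i)),\qquad \delta_i\le1+\log_2d. \tag{6}$$

By (5) and Gauss's lemma,

$$v(g_n'(\theta_i))\le v(W_n(\theta_i))=1+\sum_\gamma v(\theta_i-\gamma). \tag{7}$$

Here $\gamma$ runs, with multiplicity, over the roots of $W_n$ with $v(\gamma)\ge0$. There are at most $D$ of them.

Put $\varepsilon=d^{-1/2}$. Fix such a $\gamma$, and let $R$ be the number of indices $i$ with $v(\theta_i-\gamma)\ge\varepsilon$. All roots of $g_n$ are integral, so the coefficient of $t^j$ in $g_n(\gamma+t)$ has valuation at least $(R-j)\varepsilon$. By (5), every coefficient of $W_n(\gamma+t)$ then has valuation at least $(R-D-1)\varepsilon$.

Translation by $\gamma$ preserves the least valuation of the coefficients, and for $W_n$ this is $1$. Hence $R\le D+1+\sqrt d$.

By (6) and (7), we have $\delta_i\le1+D\varepsilon$ for all but at most $D(D+1+\sqrt d)$ indices. The second bound in (6) handles the remaining indices. ∎

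### 3.2 The Galois Group

We need two published results. Let $h$ denote the absolute logarithmic Weil height.

- **Jordan** (see [6, §3.3]). For each $\mu$, a primitive permutation group of sufficiently large degree $s$ contains $A_s$ if it has a nonidentity element moving at most $\mu$ points.
- **Amoroso and David** [3]. There are absolute constants $c,\kappa>0$ with the following property. If $\alpha,\beta$ are multiplicatively independent algebraic numbers and $E=[\mathbb Q(\alpha,\beta):\mathbb Q]$, then

$$h(\alpha)h(\beta)\ge\frac{c}{E(\log3E)^\kappa}. \tag{8}$$

On the conjugates of an admissible root, multiplicative dependence is a $G$-invariant equivalence relation. We call its classes the **dependence classes**. All conjugates have the same positive height. So two of them are dependent exactly when $\theta''=\zeta\theta'^{\pm1}$ for a root of unity $\zeta$.

**Theorem 3.1** *Let $A,B$ be as in Definition 3.1. There is an $n_0$ such that, for every $n\ge n_0$ and every admissible root $\theta$ of $g_n$, the following hold.*

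*(i) Each dependence class has at most $D$ elements, and $G$ acts on the set of classes as its alternating or symmetric group.*

*(ii) Suppose also that $g_n$ is not a polynomial in $x^2$, and that $B(x)\ne\xi x^{\deg A}A(\zeta/x)$ for all roots of unity $\xi,\zeta$. Then $G$ is $A_d$ or $S_d$.*

**Proof** Let $L$ be the sum of the absolute values of the coefficients of $A$ and $B$. The Mahler measure of $g_n$ is at most $L$, so

$$h(\theta)\le\frac{\log L}{d}. \tag{9}$$

Coprimality gives $A(\theta)\ne0$, and so $\theta^n=-B(\theta)/A(\theta)$. As $\theta$ is neither zero nor a root of unity, it is a root of only one $g_n$. By (9) and Northcott's theorem, $d\to\infty$ as $n\to\infty$. We may therefore assume that $d$ is large in terms of $A$ and $B$.

The group $G$ has a transitive subgroup $N$ generated by elements that each move at most $2D$ conjugates. If $w_n=1$, take $N=G$, by Lemma 3.1(i) and Minkowski's theorem. If $w_n=2$, combine both parts of Lemma 3.1 with Lemma 2.1.

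(i) Among the $G$-invariant partitions of the conjugates with at least two parts, choose one with the least number $s$ of parts. Then $G$ acts primitively on the parts.

Some generator of $N$ moves a part. It then moves every point of at least two parts, so each part has at most $D$ elements and $s\ge d/D$. This generator moves at most $2D$ parts. By Jordan's theorem, the group induced on the parts contains $A_s$.

Two conjugates in the same part generate a field of degree at most $Dd$. If they were multiplicatively independent, (8) and (9) would give

$$\frac{(\log L)^2}{d^2}\ge\frac{c}{Dd(\log3Dd)^\kappa},$$

which is false for large $d$. So every part lies in a dependence class.

By the minimality of $s$, either the parts are the classes or there is only one class. In the second case, some power $\theta^u$ with $u\ge1$ has all its conjugates in $\{\theta^u,\theta^{-u}\}$. Then $\theta^u$ has degree at most two, and $G$ is solvable. This contradicts its action on the parts, and (i) follows.

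(ii) Suppose that $\theta'=\zeta\theta^{\pm1}$ is a conjugate different from $\theta$.

The field $K\cap\mathbb Q(\zeta)$ is normal over $\mathbb Q$, so it lies in every conjugate of $K$. Each generator of $N$ fixes some conjugate of $\theta$, and hence fixes this field pointwise. Since $G=NG_\theta$, the field is $\mathbb Q$. Thus $\theta$ has degree $d>2D$ over $\mathbb Q(\zeta)$. Any polynomial relation of degree at most $2D$ that $\theta$ satisfies over $\mathbb Q(\zeta)$ therefore holds identically.

If $\theta'=\zeta\theta$, eliminating $\theta^n$ gives

$$\zeta^nA(\zeta x)B(x)=A(x)B(\zeta x).$$

Setting $x=0$ shows that $\zeta^n=1$. Coprimality then gives $A(\zeta x)=A(x)$ and $B(\zeta x)=B(x)$. Let $k\ge2$ be the order of $\zeta$. Then $k\mid n$ and $A,B\in\mathbb Z[x^k]$, so $k\mid w_n$. Hence $k=2$ and $g_n$ is a polynomial in $x^2$, which is excluded.

If $\theta'=\zeta/\theta$, elimination gives

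$$\zeta^nA(x)A(\zeta/x)=B(x)B(\zeta/x).$$

Comparing the highest powers of $x$ shows that $\deg A=\deg B$. Coprimality then gives $B(x)=\xi x^{\deg A}A(\zeta/x)$ for a constant $\xi$. Substitution yields $\xi^2=\zeta^{n-\deg A}$, so $\xi$ is a root of unity. This is also excluded.

All classes are therefore singletons, and (ii) follows from (i). ∎

**Remark 3.1** Suppose that the coefficients of $B$ have no common prime factor. Then $w_n=1$ for all $n$ outside at most one residue class modulo each of finitely many primes. Indeed, $AB$ is nonzero modulo every prime, and the polynomials $AB$ and $x(A'B-AB')$ are linearly independent over $\mathbb Q$.

Some condition on $w_n$ is necessary. For even $n\ge4$, the Eisenstein polynomial $x^n-2(x+1)^2$ has $w_n=4$. Its root field contains $\sqrt2$, so its Galois group is imprimitive.

### 3.3 Pisot Numbers below 2

The set of Pisot numbers is closed. Amara [2] showed that its limit points in $(1,2)$ are the Pisot roots of the irreducible polynomials $A$ in Table 1. Talmoudi [18] showed that every other Pisot number sufficiently close to such a limit point is a root of some $x^nA\pm B_0$, with $B_0$ taken from the same row. Both results are restated in [1].

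**Table 1: Limit points in $(1,2)$ and their families, $r\ge1$**

| $A$ | $B_0$ |
|---|---|
| $x^{r+1}-2x^r+x-1$ | $x^r-x^{r-1}+1$; $\ x^r-x+1$; $\ (x^r+1)(x-1)$ |
| $x^{r+1}-x^r-\cdots-x-1$ | $x^{r+1}-1$; $\ (x^r-1)/(x-1)$ |
| $x^4-x^3-2x^2+1$ | $x^3+x^2-x-1$; $\ x^4-x^2+1$ |

**Theorem 3.2** *For each $\delta>0$, all but finitely many Pisot numbers less than $2-\delta$ have Galois group $A_d$ or $S_d$, where $d$ is the degree.*

**Proof** Infinitely many exceptions would accumulate at a limit point in $(1,2)$. It therefore suffices to treat one pair $A$, $B=\pm B_0$ from Table 1, with $n$ large. For $r=1$ the first entry is $B_0=x$, and we cancel a factor $x$ to replace it by $B_0=1$.

Each pair then satisfies Definition 3.1, and all leading and constant coefficients are $\pm1$. The constant coefficient of $W_n$ is $\pm n$, and its coefficient of $x^D$ is $\pm(n+\deg A-\deg B)$.

- If the degrees differ, the table shows that $\deg A-\deg B$ is $1$ or $2$. Hence $w_n\le2$.
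- If both degrees equal $a$, we use $w_n\mid n$, which shows that $w_n$ divides every coefficient of $A'B_0-AB_0'$. The coefficient of $x^{2a-2}$ in this polynomial equals the coefficient of $x^{a-1}$ in $B_0-A$. This is $1$ in each case, so $w_n=1$.

Thus the Pisot root $\theta$ is admissible, and its degree is at least three for large $n$. Any other conjugate in its dependence class would have modulus $1/\theta$. The norm of $\theta$ would then have modulus less than $1$, which is impossible. So the classes are singletons, and Theorem 3.1(i) applies. ∎

## 4 Minors of the Fibonacci Matrix

Let $(F_n)_{n\in\mathbb Z}$ be the bi-infinite $m$-generalized Fibonacci sequence, with $F_0=\cdots=F_{m-2}=0$ and $F_{m-1}=1$. The Fibonacci matrix of [10] is $(F_{x+y})_{x,y\in\mathbb Z}$.

Theorem 4.6 of [10] expresses each consecutive minor of order $m-1$ as a single term $\pm F_{-n}$. Theorem 2.1 shows why there is no such formula for the orders $2,\ldots,m-2$.

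**Theorem 4.1** *Let $1\le k\le m$. Suppose that rows $x_1,\ldots,x_k$ of the Fibonacci matrix are linearly independent, and that columns $y_1,\ldots,y_k$ are linearly independent. Put*

$$\Delta(n)=\det\big(F_{n+x_i+y_j}\big)_{1\le i,j\le k}.$$

*Then the shortest linear recurrence with constant coefficients satisfied by $\Delta$ has order exactly $\binom mk$. Moreover, $\Delta(n)=0$ for only finitely many $n\in\mathbb Z$.*

**Proof** Let $\lambda_1,\ldots,\lambda_m$ be the roots of $f_m$, so that $F_n=\sum_i\lambda_i^n/f_m'(\lambda_i)$. For a $k$-subset $I$, put

$$\lambda_I=\prod_{i\in I}\lambda_i,\qquad V_I(x)=\det(\lambda_i^{x_j})_{i\in I,\,j\le k}.$$

The Cauchy–Binet formula gives

$$\Delta(n)=\sum_{|I|=k}\frac{V_I(x)V_I(y)}{\prod_{i\in I}f_m'(\lambda_i)}\,\lambda_I^n. \tag{10}$$

Independence of the rows means that the $m\times k$ matrix $(\lambda_i^{x_j})$ has rank $k$. So some $V_I(x)$ is nonzero. By Theorem 2.1 the Galois group is transitive on $k$-subsets, and hence every $V_I(x)$ is nonzero. The same holds for $V_I(y)$.

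Suppose that $\lambda_I/\lambda_J$ is a root of unity for some $I\ne J$. Choose $i\in I\setminus J$ and $j\in J\setminus I$. The transposition $(i\,j)$ multiplies this quotient by $(\lambda_j/\lambda_i)^2$, so $\lambda_j/\lambda_i$ is a root of unity. Conjugating $\lambda_i$ to $\lambda$ then gives a second root of modulus $\lambda$, which is impossible.

Thus (10) has $\binom mk$ distinct bases, all with nonzero coefficients, and this gives the order. No quotient of two bases is a root of unity, so the Skolem–Mahler–Lech theorem shows that there are finitely many zeros. ∎

Any $k\le m$ consecutive rows or columns are independent, by Vandermonde's determinant. For $2\le k\le m-2$ we have $\binom mk>m$, whereas a sequence $(\pm1)^nF_{c\pm n}$ satisfies a recurrence of order $m$.

## 5 Harmonic-type Golden Section and Multiple Online Leasing

Put $P_m=x(x+1)\cdots(x+m-1)$. As observed in [10], equation (2) is equivalent to $U_m(x)=0$, where $U_m=P_m-P_m'$.

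**Lemma 5.1** *Let $m$ be prime.*

*(i) The polynomial $U_m$ is irreducible.*

*(ii) For every odd prime $\ell$ with $m/2<\ell<m$, the Galois group of $U_m$ has an element fixing exactly $m-\ell$ roots.*

**Proof** (i) Modulo $m$ we have $P_m\equiv x^m-x$. So $U_m\equiv x^m-x+1$, which is an irreducible Artin–Schreier polynomial.

(ii) Put $r=m-\ell$, so that $0<r<\ell$. Modulo $\ell$ we have $P_m\equiv(x^\ell-x)P_r$, and therefore

$$U_m\equiv(x^\ell-x)(P_r-P_r')+P_r.$$

The roots of $U_m$ in $\mathbb F_\ell$ are thus the $r$ distinct roots of $P_r$. Each such root $a$ is simple, because $U_m'(a)=2P_r'(a)\ne0$.

Choose a prime above $\ell$ in the splitting field, and an automorphism $\sigma$ inducing $z\mapsto z^\ell$ on its residue field. A root fixed by $\sigma$ has its residue in $\mathbb F_\ell$. Conversely, a root with residue in $\mathbb F_\ell$ is the only root with that residue, so $\sigma$ fixes it. ∎

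**Theorem 5.1** *For every prime $m\ge5$, the Galois group of $U_m$ is $A_m$ or $S_m$.*

**Proof** By Bertrand's postulate there is an odd prime $\ell\in(m/2,m)$. Lemma 5.1 gives a nonidentity element fixing a positive even number of roots. In a solvable transitive group of prime degree, a nonidentity element fixes at most one point. So $G$ is not solvable. This settles $m=5$, and we assume $m\ge7$.

We use Burnside's theorem and the classification of finite simple groups (see [6, 9]). A nonsolvable transitive group of prime degree $m$ that does not contain $A_m$ is one of the following:

- $\mathrm{PSL}_2(11)$ or $M_{11}$, with $m=11$;
- $M_{23}$, with $m=23$;
- a group between $\mathrm{PSL}_e(q)$ and $\mathrm{P\Gamma L}_e(q)$, acting on a projective space with $m=(q^e-1)/(q-1)$ points.

In the projective case with $q=2$, the number of fixed points of an element has the form $2^j-1$. It is never positive and even, so this case is excluded.

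Let $q\ge3$. A nonidentity linear collineation fixes at most $(q^{e-1}-1)/(q-1)+1$ points. A collineation with a nontrivial field automorphism fixes at most $(q_0^e-1)/(q_0-1)$ points, where $q_0\le\sqrt q$ is the order of the fixed field. Both bounds are at most $m/3+1$. For $e=2$ this uses $q=m-1\ge16$.

For $x\ge25$ there is a prime between $x$ and $6x/5$ (Nagura [13]). If $m\ge53$, we may therefore take $\ell<3m/5$. Then $m-\ell>2m/5>m/3+1$, which excludes the projective case.

Table 2 excludes the remaining groups.

**Table 2: The sporadic cases and the projective cases with $q\ge3$, $7\le m<53$**

| $m$ | 11 | 13 | 17 | 23 | 31 |
|---|---|---|---|---|---|
| Most points fixed by a nonidentity element | 3 | 5 | 5 | 7 | 7 |
| $\ell$ | 7 | 7 | 11 | 13 | 17 |
| $m-\ell$ | 4 | 6 | 6 | 10 | 14 |

Hence $G$ contains $A_m$. ∎

For purchase price $s$, the unique optimal deterministic strategy for $m$-fold leasing buys its $i$-th pair at time $st_i$, where $t_i=\sum_{j=0}^{i-1}1/(\omega+j)$ [10, §5].

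**Corollary 5.1** *For every prime $m\ge5$, the optimal competitive ratio $1+\omega/m$ and the numbers $t_1,\ldots,t_{m-1}$ all have degree $m$. None of them is expressible by radicals.*

**Proof** If $t_i$ were rational for some $i<m$, then $\omega$ would satisfy a rational equation of degree $i$. So all these numbers are irrational elements of $\mathbb Q(\omega)$. This field has prime degree, so each of them generates it. Its Galois closure is not solvable. ∎

The corollary needs only the first paragraph of the proof of Theorem 5.1, so it does not depend on the classification.

## 6 Conclusions and Future Work

The results of this paper are as follows.

1) *Geometric-type sections.* The Galois group is $S_m$ in every dimension $m\ge2$, which proves Wolfram's conjecture. This also determines the recurrence order of the shifted minors of the Fibonacci matrix formed from independent rows and columns.

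2) *Lacunary families.* For large $n$, admissible roots of $x^nA+B$ have alternating or symmetric Galois group, apart from the symmetries listed in Theorem 3.1(ii). The same conclusion holds for all but finitely many Pisot numbers below any fixed bound less than $2$.

3) *Harmonic-type sections.* In every prime dimension $m\ge5$, neither the section basis nor the optimal leasing ratio is expressible by radicals. In particular, equation (2) has no solution by radicals valid for all $m$.

The following questions are not settled here.

- Is $U_m$ irreducible with Galois group $S_m$ for every $m$? Our argument gives no irreducibility result for composite $m$, and for prime $m$ it does not exclude $A_m$.
- Can the alternating group occur infinitely often in Theorem 3.2?
- Does Theorem 3.2 remain true with $\delta=0$?
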